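\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,times}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }

\title{Limits of bias reduction in a general multivariate elliptical model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small the bias of an estimator can be in the general multivariate elliptical model, when its mean squared error may exceed the information bound only by a fixed factor. The $p$-dimensional parameter lies in a ball and is uniformly identifiable. The $q$-variate locations and the scale matrices, which may share parameters, have $s\ge2$ uniformly bounded derivatives. For normal and Student $t$ errors the answer, in the worst parameterization, has order $(n\log n)^{-s/2}$. Power exponential errors with shape $\lambda<1$ and finite information behave differently. If each location vector determines the parameter in a uniformly Lipschitz way, there are three regimes. The order is $(n\log n)^{-s/2}$ up to $s=2\lambda+q/2$, then an explicit smaller power of $n$, and from $s=2\lambda+(p+q)/2$ on there is an asymptotically efficient estimator that is exactly unbiased for all large $n$.
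\end{abstract}

\section{Introduction}

In smooth parametric models the maximum likelihood estimator typically has a bias of order $n^{-1}$. The leading term can be estimated and subtracted, as in Cox and Snell (1968), or cancelled by adjusting the score, as in Firth (1993). Patriota and Lemonte (2009) computed it for normal models whose mean and covariance share parameters. Melo, Ferrari and Patriota (2015) extended the computation to elliptical errors. They take the location and the scale to be twice differentiable, and they tabulate the constants needed for the normal, Cauchy, Student $t$ and power exponential laws.

More derivatives allow more bias to be removed. In Gaussian models of fixed dimension, the iterated bootstrap gives bias $O(n^{-s/2})$ for a functional with $s$ derivatives (Koltchinskii and Zhilova 2021); see Koltchinskii (2022) for other models. Zhou and Li (2019), following Kolmogorov (1950), invert the normal convolution on a band of frequencies. Inversion of this kind can gain a logarithmic factor, as Lepski, Nemirovski and Spokoiny (1999) showed for nonsmooth functionals. At the other extreme, one Laplace observation with known scale gives an unbiased, though inefficient, estimator of a twice differentiable function of its location, subject to growth conditions; see Calmon et al.\ (2025). The contrast recalls that between supersmooth and ordinary smooth errors in deconvolution (Fan 1991).

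Less is known about lower bounds. The minimax bounds for smooth functionals concern the risk, which in fixed dimension is dominated by the variance. Barankin (1949) bounds the variance of exactly unbiased estimators. Liu and Brown (1993) and Derumigny and Schmidt-Hieber (2023) obtain trade-offs between bias and variance in singular, nonparametric and high-dimensional problems.

Our aim is to find how far any method can improve on the corrections of Melo et al.\ (2015). In their formula the error law enters only through a few moments. We show that the attainable order of the bias depends on something else, the cusp of the density at its centre. Take univariate power exponential errors with shape $\lambda<1$, a scalar parameter, two bounded derivatives, and locations with slopes bounded away from zero. Among estimators whose mean squared error is within a fixed factor of the information bound, the least bias in the worst parameterization has order
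\[
\frac1{n\log n}\quad(\tfrac34\le\lambda<1),\qquad
n^{-1/(4\lambda-2)}\quad(\tfrac12<\lambda<\tfrac34),\qquad
0\quad(\tfrac14<\lambda\le\tfrac12).
\]
The upper bound in the first regime adapts the Gaussian inversion cited above. The main contributions are the other two regimes and a lower bound showing that the exponents and both thresholds are sharp. We have not found these in the literature.

Section 2 defines the least attainable bias. Section 3 states the assumptions and the results, Section 4 specializes them, and Section 5 lists what remains open. All proofs are in the Appendix.

\section{The least attainable bias}

Let $\theta$ range over a closed ball $\Theta\subset\R^p$ of positive radius, and let $K(\theta)$ be the Fisher information of $n$ observations. For $v>1$, consider the estimators $T$ such that
\begin{equation}\label{mse}
E_\theta|T-\theta|^2\le v\,\tr K(\theta)^{-1}\qquad\mbox{for all }\theta\in\Theta .
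\end{equation}
They need not take values in $\Theta$. The least attainable bias is
\[
b_n(v)=\inf_T\ \sup_{\theta\in\Theta}|E_\theta T-\theta|,
\]
where the infimum is over this class. A sequence of estimators is called \emph{efficient} if it satisfies (\ref{mse}) with $v=v_n\to1$.

We write $\|u\|_{(s)}$ for the supremum over $\Theta$ of the derivatives of $u$ of orders $0,\dots,s$. An \emph{$\epsilon$-reparameterization} is an $s$ times differentiable diffeomorphism $\zeta$ of $\R^p$ that equals the identity outside $\Theta$ and has $\|\zeta-\mathrm{id}\|_{(s)}\le\epsilon$. The reparameterized model has the same distributions, indexed by $\zeta(\theta)$.

\section{Model and main results}

The law $El_q(\mu,\Sigma)$ has density $|\Sigma|^{-1/2}g\{(y-\mu)^\top\Sigma^{-1}(y-\mu)\}$ on $\R^q$. We observe the first $n$ terms of an independent sequence
\[
Y_i\sim El_q(\mu_i(\theta),\Sigma_i(\theta)),\qquad i=1,2,\dots
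\]
Throughout, $g$ is known and is one of the generators of Melo et al.\ (2015): normal, Student $t$ (including Cauchy), or power exponential, $g(u)\propto\exp(-u^\lambda/2)$. As in that paper, $\lambda>1/4$ when $q=1$. Put
\[
\gamma=\begin{cases}2\lambda+q/2&\mbox{for power exponential errors with non-integer }\lambda,\\ \infty&\mbox{otherwise,}\end{cases}
\qquad\beta=\gamma+\frac p2 .
\]
Thus $\gamma>1$, which is the condition for finite information.

Let $\eta_i=(\mu_i,\mathrm{vech}\,\Sigma_i)$ be defined on a closed ball $\Theta'$ that contains $\Theta$ in its interior, and let $s\ge2$ be an integer. We use the following conditions, in which $c>0$ and $\theta,\theta'$ range over $\Theta'$.
\begin{itemize}
\item[(C1)] Each $\eta_i$ is $s$ times differentiable. Its derivatives of orders $0,\dots,s$, and $\Sigma_i^{-1}$, are bounded uniformly in $i$ and $\theta$.
\item[(C2)] $\sum_{i\le n}|\eta_i(\theta)-\eta_i(\theta')|^2\ge cn|\theta-\theta'|^2$ for all $n\ge n_0$.
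\item[(C3)] $|\mu_i(\theta)-\mu_i(\theta')|\ge c|\theta-\theta'|$ for all $i$.
\end{itemize}
Condition (C3) implies (C2) and $p\le q$. It allows the scale matrices to depend on $\theta$. Reparameterizations preserve all three conditions. The rate that governs the problem is
\begin{equation}\label{rate}
r_n=\begin{cases}(n\log n)^{-s/2},&s\le\gamma,\\[2pt]
n^{-sp/\{4(\beta-s)\}},&\gamma<s<\beta,\\[2pt]
0,&s\ge\beta.\end{cases}
\end{equation}

We begin with the lower bound.

\head{Theorem 3.1.} Assume (C1) and (C2), and let $v>1$ and $\epsilon>0$.

(a) If $s<\beta$, there is an $\epsilon$-reparameterization, not depending on $n$, after which $\liminf_n b_n(v)/r_n>0$.

(b) If some coordinate of $\theta$ does not enter any $\mu_i$, the same holds for every $s\ge2$, with $(n\log n)^{-s/2}$ in place of $r_n$.

\head{Proof:} See the Appendix.

\medskip
The first line of (\ref{rate}) can always be attained.

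\head{Theorem 3.2.} Under (C1) and (C2), $b_n(v)=O\{(n\log n)^{-s/2}\}$ for every $v>1$.

\head{Proof:} See the Appendix.

\medskip
These two theorems settle the normal and Student $t$ cases. The next one shows that a cusp can be exploited to the full extent that Theorem 3.1 permits.

\head{Theorem 3.3.} Let the errors be power exponential with $\lambda<1$, and assume (C1) and (C3).

(a) If $\gamma<s<\beta$, then $b_n(v)=O(r_n)$ for every $v>1$.

(b) If $s\ge\beta$, there is an efficient sequence of estimators that is exactly unbiased on $\Theta$ for all large $n$.

\head{Proof:} See the Appendix.

\head{Corollary 3.1.} Let the errors be power exponential with $\lambda<1$, and let $v>1$. Every model satisfying (C1) and (C3) has $b_n(v)\le Cr_n$ for large $n$. For every $\epsilon>0$ it has an $\epsilon$-reparameterization in which $cr_n\le b_n(v)\le Cr_n$ for large $n$, with constants $c,C>0$.

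\head{Proof:} Combine Theorems 3.1--3.3.

\medskip
A univariate regression with several coefficients does not satisfy (C3). With more derivatives, it suffices that the locations identify $\theta$ jointly.

\head{Theorem 3.4.} Let the errors be power exponential with $\lambda<1$. Suppose that $\sum_{i\le N}|\mu_i(\theta)-\mu_i(\theta')|^2\ge c|\theta-\theta'|^2$ on $\Theta'$ for some $N$. If (C1) and (C2) hold with $s\ge N(q+2)+2$, the conclusion of Theorem 3.3(b) holds.

\head{Proof:} See the Appendix.

\medskip
The exponent in (\ref{rate}) can be read as follows. A function with $s$ bounded derivatives may oscillate at frequency $\Omega$ with amplitude $\Omega^{-s}$. An estimator either follows this oscillation in the mean or has bias of that size. The smooth part of the likelihood allows it to do so only up to $\Omega\asymp(n\log n)^{1/2}$. Observations near the cusp allow higher frequencies, at a variance cost of order $n^{-1-p/2}\Omega^{2(\beta-s)}$. Equating this cost to $n^{-1}$ gives the second line of (\ref{rate}). For $s\ge\beta$ the cost no longer grows with $\Omega$.

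\section{Special models}

\subsection{Heteroscedastic nonlinear models}

Let $Y_i\sim El_1(f(x_i,\theta),\sigma_i^2(\theta))$ satisfy (C1), with $\theta$ scalar and $|\partial f/\partial\theta|$ bounded away from zero. Then (C3) holds. With two derivatives, the worst-case order is $(n\log n)^{-1}$ for $\lambda=0.8$ and $n^{-5/4}$ for $\lambda=0.7$. These are the two shapes that appear in the simulations of Melo et al.\ (2015). With three derivatives the bias can be removed for every $\lambda\in(1/4,1)$. Table 1 adds the multivariate cases.

\begin{table}[h]
\caption{Worst-case order of $b_n(v)$ under (C1) and (C3), for $s=2$ and power exponential errors with $\lambda<1$.}
\begin{center}
\begin{tabular}{lccc}
\hline\noalign{\smallskip}
&$(n\log n)^{-1}$&Intermediate $\lambda$&Zero\\
\noalign{\smallskip}\hline\noalign{\smallskip}
$q=1$, $p=1$&$\lambda\ge3/4$&$n^{-1/(4\lambda-2)}$&$1/4<\lambda\le1/2$\\
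$q=2$, $p=1$&$\lambda\ge1/2$&$n^{-1/(4\lambda-1)}$&$\lambda\le1/4$\\
$q=2$, $p=2$&$\lambda\ge1/2$&$n^{-1/(2\lambda)}$&never\\
$q=3$, $p\le3$&$\lambda\ge1/4$&$n^{-p/(4\lambda+p-1)}$&never\\
$q\ge4$&always&&never\\
\noalign{\smallskip}\hline
\end{tabular}
\end{center}
\end{table}

Consider also the curve $\mu_i=\theta_1+\theta_2/(1+\theta_3x_i^{\theta_4})$ used in that paper, but with known scale. Suppose that $\theta_3>0$ on $\Theta'$, that the doses $x_i$ lie in a compact subset of $(0,\infty)$, and that (C2) holds. For $1/4<\lambda<1$, Theorem 3.4 with $N=n_0$ gives an efficient estimator of all four coefficients that is exactly unbiased for large $n$.

\subsection{Mixed-effects and errors-in-variables models}

These models have variance components that do not enter the locations. Under (C1) and (C2), Theorems 3.1(b) and 3.2 show that the worst-case order for the whole parameter is $(n\log n)^{-s/2}$, whichever generator is used. This concerns the worst parameterization. It is not a lower bound for the customary one.

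\subsection{Log-symmetric regression models}

Taking logarithms of the responses reduces these models to Section 4.1. Suppose, for instance, that the responses are log-Laplace ($\lambda=1/2$), that $\theta$ is scalar, and that the log-medians have slopes bounded away from zero. Then (C1) with $s=2$ already gives an efficient estimator that is exactly unbiased for large $n$.

\section{Concluding remarks}

With two bounded derivatives and normal or Student $t$ errors, the bias that can be guaranteed under (\ref{mse}) is below $n^{-1}$ by one logarithm and no more. Under (C3), a sufficiently sharp power exponential cusp yields a power of $n$, or removes the bias. The estimators built here serve to establish these limits, and we make no claim about their behaviour in small samples.

We have not determined the sharp rate for $s>\gamma$ when the locations identify $\theta$ only jointly, or when $\lambda>1$ is not an integer. The number of derivatives in Theorem 3.4 is not claimed to be minimal.

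\section*{Appendix}

Constants do not depend on $n$, $i$ or parameter points, and $n$ is taken large when needed. We fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to $1$ on $|t|\le1$ and to $0$ on $|t|\ge2$. Results for scalar functions are applied to vectors coordinatewise. Randomized estimators are allowed, because averaging over the randomization keeps the mean and does not increase the mean squared error.

Write $f_\eta$ for the density with parameter $\eta$, and $Y=\mu+\Sigma^{1/2}e$ with $e\sim El_q(0,I)$. All the $\eta_i(\theta)$ lie in the interior of a compact convex set $\mathcal E$ of admissible values, at a positive distance from its boundary. The score for $\eta$ is $\Lambda(\eta)\dot\ell(e)$, where $\Lambda$ is smooth and invertible and $\dot\ell(e)$ has a finite nonsingular covariance. By (C1) and (C2), $K/n$ is therefore Lipschitz, with eigenvalues bounded above and away from zero. If $\tau$ is smooth and constant outside a compact set, then $E_\eta\tau(Y)=E\tau(\mu+\Sigma^{1/2}e)$ is smooth in $\eta$, and its derivative is the covariance of $\tau$ with the score.

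For the lower bound, let $\gamma_0=\min(\gamma,s)>1$. Fix $\theta_0\in\Theta$, let $\|\cdot\|$ be the norm of complex $L^2(P_{\theta_0})$, and, for a small constant $t_0$, put
\[
U_i(t)=\chi(t/t_0)\left\{\frac{f_{\eta_i(\theta_0+t)}(Y_i)}{f_{\eta_i(\theta_0)}(Y_i)}-1\right\},\qquad
L(t)=\prod_{i\le n}\{1+U_i(t)\}.
\]
For $|t|\le t_0$, $L(t)$ is the likelihood ratio.

\head{Lemma A.1.} We have $U_i=\sum_{j\ge0}U_{ij}$, where $U_{ij}(t)$ is a mean zero function of $Y_i$, its Fourier transform in $t$ is supported in $|\omega|\le2^j$, and $\sup_t\|U_{ij}(t)\|\le C2^{-j\gamma_0}$.

\head{Proof:} The H\"older--Zygmund class $\mathcal C^b$ consists of the bounded continuous functions whose differences of order $r>b$ and step $h$ are $O(|h|^b)$. Equivalently, the $j$th Littlewood--Paley piece is $O(2^{-jb})$. For non-integer $b$ this is the H\"older class. For integer $b$ it means that the derivatives of order $b-1$ have second differences $O(|h|)$ (Triebel 1983, Section 2.5). These facts extend to functions with values in a Hilbert space, by taking inner products with unit vectors. The pieces are convolutions in $t$, so they keep mean zero. It is thus enough to bound $U_i$ in $\mathcal C^{\gamma_0}$.

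Consider $V(\eta)=f_\eta/f_{\eta_0}\in L^2(f_{\eta_0})$ for $\eta$ near $\eta_0$. For Student $t$ errors, this ratio and all its derivatives in $\eta$ are bounded. For the other generators, $\sup_\eta f_\eta^2/f_{\eta_0}$ is bounded and decays faster than any power of $|y|$. If $\lambda$ is an integer, the derivatives of $\log f_\eta$ are polynomials in $y$. So $V$ is smooth when $\gamma=\infty$.

If $\gamma<\infty$, take an integer $r>\gamma$. Then
\[
|D_\eta^rf_\eta(y)|\le C\{|y-\mu|^{2\lambda-r}+(1+|y|)^C\}f_\eta(y).
\]
We use this to bound the $r$th difference $\Delta_h^rf_\eta(y)$ where $|y-\mu|>2r|h|$. On the remaining set $\Delta_h^rf_\eta(y)=O(|h|^{2\lambda})$, because $f_\eta(y)=g(0)|\Sigma|^{-1/2}+O(|y-\mu|^{2\lambda})$. Squaring and integrating gives $\|\Delta_h^rV\|^2\le C|h|^{4\lambda+q}$. So $V\in\mathcal C^\gamma$ near $\eta_0$, uniformly in $\eta_0$.

It remains to compose with $\eta_i$. For non-integer $\gamma_0$ the chain rule suffices. If $\gamma_0=k$ is an integer, $D^{k-1}(V\circ\eta_i)$ is a Lipschitz function plus $(D^{k-1}V)\circ\eta_i$ times a Lipschitz factor. Now $\eta_i(t\pm h)=\eta_i(t)\pm D\eta_i(t)h+O(|h|^2)$, and $D^{k-1}V$ belongs to $\mathcal C^1\subset\mathcal C^{1/2}$. Hence the second differences are $O(|h|)$. \hfill$\square$

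\medskip
The next proof separates a part that allows exponential tilting from a small remainder, in the manner of Fuk and Nagaev (1971).

\head{Lemma A.2.} There is a constant $C_1$ such that the normal density $w(t)\propto\exp(-3C_1^2n|t|^2)$ has the following property. For each $B>0$, all large $n$ and every $\Omega\ge4C_1(Bn\log n)^{1/2}$, some $\omega$ with $\Omega\le|\omega|\le2\Omega$ satisfies
\[
\Big\|\int_{|t|\le n^{-1/4}}e^{\ii\omega^\top t}w(t)L(t)\,dt\Big\|
\le C_B\big(n^{1/2+p/4}\,\Omega^{-\gamma_0-p/2}+n^{-B}\big).
\]

\head{Proof:} Let $c_B=(\gamma_0-1)/(8B)$, and put
\[
V_i=\sum_{2^j\le c_B\Omega}U_{ij},\qquad R_i=U_i-V_i,\qquad \widetilde L=\prod_{i\le n}(1+V_i).
\]
By Lemma A.1, $\|R_i(t)\|\le C_B\Omega^{-\gamma_0}$. Also $\|U_i(t)\|\le C|t|$, since $U_i(0)=0$ and $\gamma_0>1$.

Each $U_{ij}$ is entire. Bernstein's inequality and Taylor's series give
\[
\|U_{ij}(t+\ii y)-U_{ij}(t)\|\le C2^{-j\gamma_0}(e^{2^j|y|}-1).
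\]
Take $|y|=2B\log n/\Omega$. The terms with $2^j|y|\le1$ sum to at most $C|y|$. The other terms of $V_i$ sum to at most $C|y|^{\gamma_0}n^{(\gamma_0-1)/4}=o(|y|)$. Moreover $\|R_i\|=o(|y|)$. So there is $C_1$, not depending on $B$, with $\|U_i(t)\|\le C_1|t|$ and $\|V_i(t+\ii y)\|\le C_1(|t|+|y|)$. By independence,
\[
\|\widetilde L(t+\ii y)\|^2=\prod_i\{1+\|V_i(t+\ii y)\|^2\}\le\exp\{2C_1^2n(|t|^2+|y|^2)\}.
\]
For $|\omega|\ge\Omega$, shift the contour by $\ii y$ with $y$ in the direction of $\omega$. This gives
\begin{equation}\label{smooth}
\Big\|\int e^{\ii\omega^\top t}w\widetilde L\,dt\Big\|\le C\exp(-\Omega|y|+4C_1^2n|y|^2)\le Cn^{-B}.
\end{equation}

For real $t$ and $x\in[0,1]$, let $X_k=V_k+xR_k$. Then $L-\widetilde L=\int_0^1\sum_iR_i\prod_{k\ne i}(1+X_k)\,dx$. All $R_i$ and $X_k$ have mean zero, so the squared norm of the integrand is at most
\[
\Big\{\sum_i\|R_i\|^2+\Big(\sum_i\|R_i\|\|X_i\|\Big)^2\Big\}\prod_k(1+\|X_k\|^2)
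\le\sum_i\|R_i\|^2\,\exp\Big(2\sum_k\|X_k\|^2\Big).
\]
Since $n\Omega^{-2\gamma_0}\to0$, we obtain $\|L(t)-\widetilde L(t)\|\le C_Bn^{1/2}\Omega^{-\gamma_0}\exp(2C_1^2n|t|^2)$. By Plancherel's theorem,
\[
\int\Big\|\int e^{\ii\omega^\top t}w(L-\widetilde L)\,dt\Big\|^2d\omega\le C_Bn^{1+p/2}\Omega^{-2\gamma_0}.
\]
The shell $\Omega\le|\omega|\le2\Omega$ has volume $c\Omega^p$. At one of its points the integrand is therefore at most $C_Bn^{1+p/2}\Omega^{-2\gamma_0-p}$. Combine this with (\ref{smooth}). The region $|t|>n^{-1/4}$ contributes $O(e^{-c\sqrt n})$, because $\|L(t)\|\le\exp(C_1^2n|t|^2/2)$. \hfill$\square$

\head{Proof of Theorem 3.1:} Let $n_k=2^k$, $d_k=n_k^{-1/4}$ and $\theta_k=\theta_*+e_1/k$, where $\theta_*$ is the centre of $\Theta$ and $e_1$ is the first unit vector. For $k\ge k_0$, the balls with centres $\theta_k$ and radii $2d_k$ are disjoint and interior to $\Theta$. With $M$ a large constant, set
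\[
\Omega_k=M(n_k\log n_k)^{1/2}\ \mbox{ if }s\le\gamma,\qquad
\Omega_k=Mn_k^{p/\{4(\beta-s)\}}\ \mbox{ if }\gamma<s<\beta .
\]
In the second case the exponent exceeds $1/2$. Choose $B$, independently of $M$, so that $n_k^{-B}=o(\Omega_k^{-s})$. Let $\omega_k$ be given by Lemma A.2 for $(\theta_k,n_k,\Omega_k)$, and define
\[
\zeta(\theta)=\theta+e_1\sum_{k\ge k_0}\rho_k\,\chi\Big(\frac{\theta-\theta_k}{d_k}\Big)\cos\{\omega_k^\top(\theta-\theta_k)\},\qquad\rho_k=\epsilon'\Omega_k^{-s}.
\]
For $j\le s$, the $j$th derivative of the $k$th term is at most $C\epsilon'\Omega_k^{j-s}$. For $j<s$ this is $o(1/k)$, so $\zeta$ is $s$ times differentiable at $\theta_*$ as well as elsewhere. Take $\epsilon'$, independently of $M$, so that $\|\zeta-\mathrm{id}\|_{(s)}\le\min(\epsilon,1/2)$. Then $\zeta$ is an $\epsilon$-reparameterization.

Let $n_{k-1}<n\le n_k$. Let $T$ be the first coordinate of an estimator satisfying (\ref{mse}) in the new model, and let $b$ be its maximal absolute bias. We regard $T$ as a function of $n_k$ observations. Under $\theta_k$ we have $\|T-\zeta_1(\theta_k)\|\le C(v/n_k)^{1/2}$. For $|t|\le d_k$,
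\[
\big|E_{\theta_k}[\{T-\zeta_1(\theta_k)\}L(t)]-t_1-\rho_k\{\cos(\omega_k^\top t)-1\}\big|\le b .
\]
Integrate against $w(t)\cos(\omega_k^\top t)$ over $|t|\le d_k$. The term $t_1$ vanishes by symmetry. The term in $\rho_k$ gives $\rho_k\{1/2+o(1)\}$, since $|\omega_k|^2/n_k\to\infty$. As in Barankin (1949), we bound the expectation by the Cauchy--Schwarz inequality. Lemma A.2 then yields
\[
b\ge\rho_k/3-Cv^{1/2}\big(n_k^{p/4}\Omega_k^{-\gamma_0-p/2}+n_k^{-B}\big),
\]
with $C$ not depending on $M$. If $s\le\gamma$, the first term in parentheses is $o(\Omega_k^{-s})$. Otherwise it equals $M^{-(\beta-s)}\Omega_k^{-s}$. For $M$ large we get $b\ge\rho_k/4\ge cr_n$, which proves (a).

For (b), suppose that the first coordinate does not enter the locations. For all our generators the map $\Sigma\mapsto f_{(\mu,\Sigma)}/f_{(\mu,\Sigma_0)}$ is smooth into $L^2$, because its derivatives involve no negative powers of $|y-\mu|$. So Lemmas A.1 and A.2 hold along the first axis, with $p=1$ and $\gamma_0=s$. Use the first choice of $\Omega_k$, take $\omega_k$ along this axis, and integrate along it. \hfill$\square$

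\medskip
The upper bounds start from a one-step estimator with sample splitting, a classical device.

\head{Lemma A.3.} Under (C1) and (C2), for large $m$ there is a randomized estimator $\widetilde\theta$, based on $m$ observations and taking $O(m^p)$ values $a\in\Theta$, with the following properties. For every $r>0$ and $k\le s$, and with $\pi_a(\theta)=P_\theta(\widetilde\theta=a)$,
\[
E_\theta|\widetilde\theta-\theta|^r\le C_rm^{-r/2},\qquad
\sum_a\frac{|D^k\pi_a(\theta)|^2}{\pi_a(\theta)}\le Cm^k\qquad(\theta\in\Theta).
\]

\head{Proof:} There is a smooth, compactly supported vector function $\tau$ with $|E_\eta\tau-E_{\eta'}\tau|\ge c|\eta-\eta'|$ on $\mathcal E$. Indeed, a close $L^2$ approximation of the score has this property near a given point, and any two distinct points are separated by some test function. By compactness it suffices to stack finitely many such functions.

Let $X_i=\tau(Y_i)+\nu_i$, with independent standard normal vectors $\nu_i$, and let $M_i(\theta)=E_\theta X_i$. Let $\bar\theta$ be a measurable minimizer of $\sum_{i\le m}|X_i-M_i(t)|^2$ over $\Theta$. Put $S(t)=\sum_iDM_i(t)^\top\{X_i-M_i(\theta)\}$. Comparing the criterion at $\bar\theta$ and at $\theta$ gives
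\[
cm|\bar\theta-\theta|^2\le\sum_i|M_i(\bar\theta)-M_i(\theta)|^2\le2|\bar\theta-\theta|\sup_{t\in\Theta}|S(t)|.
\]
For $r>\max(p,2)$, the Sobolev and Marcinkiewicz--Zygmund inequalities give
\[
E\sup|S|^r\le C\int_\Theta E(|S|^r+|DS|^r)\,dt\le Cm^{r/2}.
\]
Rounding $\bar\theta$ to a $1/m$-net of $\Theta$ gives $\widetilde\theta$ and the first bound.

Given $e_1,\dots,e_m$, the vector $(X_i)$ is normal with identity covariance. The derivatives of its mean in $\theta$, up to order $s$, have norm $O(m^{1/2})$ uniformly in the $e_i$. Differentiating the normal density gives $D^k\pi_a=E_\theta(1\{\widetilde\theta=a\}W_k)$, with $E_\theta|W_k|^2\le Cm^k$. The second bound follows from the Cauchy--Schwarz inequality. Each $\pi_a$ is positive or identically zero, and we discard values of the second kind. \hfill$\square$

\medskip
Put $\pi_{a,\delta}(\theta)=\pi_a(\theta)[1-\chi\{2(\theta-a)/\delta\}]$. If $\delta\ge cm^{-1/2+\rho}$ with $\rho>0$, Lemma A.3 shows that, for every $B$,
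\begin{equation}\label{tail}
P_\theta(|\widetilde\theta-\theta|\ge\delta/2)+\sum_a\|\pi_{a,\delta}\|_{(s)}=O(m^{-B}).
\end{equation}
Now fix a small $\epsilon>0$, compute $\widetilde\theta$ from the first $m=\lfloor\epsilon n\rfloor$ observations, and write $E_\theta^a$ for expectation given $\widetilde\theta=a$. Constants may depend on $\epsilon$, except in terms written $O(\epsilon)$ or $O(\epsilon n)$.

\head{Lemma A.4.} Given $\widetilde\theta=a$, there are a statistic $Z=n^{-1}\sum_{m<i\le n}\tau_i(Y_i)$, with uniformly bounded $\tau_i$, and a uniformly bounded estimator $T_0$, such that:

(i) $E_\theta^aZ=\theta-a+O(|\theta-a|^2)$, and $nW(\theta)$ is bounded and Lipschitz, where $W$ is the conditional covariance of $Z$;

(ii) $G_a(\theta)=E_\theta^aT_0-\theta$ satisfies $|D^kG_a(\theta)|\le C|\theta-a|^{s-k}$ on $\Theta'$, for $0\le k\le s$;

(iii) $E_\theta|T_0-\theta|^2\le\{1+O(\epsilon)+o(1)\}\,\tr K(\theta)^{-1}$ uniformly on $\Theta$.

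\head{Proof:} Choose $\psi$ smooth and constant outside a compact set, with $E\psi(e)=0$ and $E|\psi(e)-\dot\ell(e)|^2\le\epsilon^2$. In the score of $Y_{m+1},\dots,Y_n$ at $a$, replace $\dot\ell$ by $\psi$, and call the result $U$. Its covariance under $a$ is $K(a)+O(\epsilon n)$, and so is the matrix $A=D_\theta E_\theta^aU|_{\theta=a}$. Put $Z=A^{-1}U$ and $z(\theta)=E_\theta^aZ$. Then $z(a)=0$, $Dz(a)=I$ and $nW(a)=nK(a)^{-1}+O(\epsilon)$. The cumulants of $Z$ of order $j$ are $O(n^{1-j})$, together with their first $s$ derivatives in $\theta$. This proves (i).

For a polynomial $Q$ of degree less than $s$ with bounded coefficients, it follows that $E_\theta^aQ(Z)-Q(z(\theta))$ and its first $s$ derivatives are $O(1/n)$. Consider the linear map that sends $Q$ to the Taylor polynomial of degree $s-1$ of $E_\theta^aQ(Z)$, in powers of $\theta-a$. It is within $O(1/n)$ of a bounded triangular map with unit diagonal, so it has a bounded inverse. Let $Q$ be the preimage of $\theta-a$, and put $T_0=a+Q(Z)$. Taylor's theorem gives (ii).

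Since $Q(0)=O(1/n)$ and $DQ(0)=I+O(1/n)$,
\[
T_0-\theta=Z-z(\theta)+O(n^{-1}+|Z|^2+|\theta-a|^2).
\]
By Lemma A.3 the remainder has $L^2$ norm $O(1/n)$. The main term has conditional mean square $\tr W(\theta)$, which gives (iii). \hfill$\square$

\medskip
All the estimators below have the form $T_0-R$. If $E_\theta|R|^2\le\epsilon^2/n$, then $T_0-R$ satisfies (\ref{mse}) with $v=1+O(\epsilon)+o(1)$.

\head{Proof of Theorem 3.2:} Let $\delta=n^{-1/2+\rho}$ with $\rho=1/\{4(p+s+2)\}$. Let $\Omega=c(n\log n)^{1/2}$, with $c$ so small that $\omega^\top W(a)\omega\le\frac12\log n$ for $|\omega|\le\Omega$.

Extend $\chi(x/\delta)G_a(a+x)$ with period $8\delta$ in each coordinate. This function is $O(\delta^s)$ and has bounded derivatives of order $s$. By Jackson's theorem it is within $C\Omega^{-s}$ of a real trigonometric polynomial $\sum_{|\omega|\le\Omega}c_\omega e^{\ii\omega^\top x}$, and $\sum|c_\omega|\le C(\Omega\delta)^p\delta^s$. Following the Gaussian inversion cited in the Introduction, put
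\[
R=\sum_\omega c_\omega\exp\{\ii\omega^\top Z+\omega^\top W(a)\omega/2\}.
\]
Then $|R|\le C(\Omega\delta)^p\delta^sn^{1/4}=o(n^{-1/2})$.

Let $|\theta-a|\le\delta$. Expanding the characteristic function of each summand of $Z$ gives
\[
\log E_\theta^ae^{\ii\omega^\top Z}=\ii\omega^\top(\theta-a)-\tfrac12\omega^\top W(a)\omega+O(\Omega\delta^2+\Omega^2\delta/n+\Omega^3/n^2).
\]
The error is $O(\Omega\delta^2)=o(1)$. Hence
\[
|E_\theta^aR-G_a(\theta)|\le C\Omega^{-s}+C(\Omega\delta)^{p+1}\delta^{s+1}=O(\Omega^{-s}).
\]
The other values of $a$ are negligible by (\ref{tail}). Given $v>1$, it remains to take $\epsilon$ small. \hfill$\square$

\medskip
From now on the errors are power exponential with $\lambda<1$, and $\alpha=2\lambda+q$. Note that $\alpha>q/2+1$. Let $\mathcal H_N$ be the space of functions on $(\R^q)^N$ with finite norm $\|\widehat H(\xi)\prod_i(1+|\xi_i|)^\alpha\|_2$, where $\|\cdot\|_2$ refers to Lebesgue measure. Thus $\mathcal H_1$ is the Sobolev space $H^\alpha(\R^q)$. Since $\alpha>q/2$, the elements of $\mathcal H_N$ are bounded and continuous, and multiplication is a bounded bilinear map on it. The latter follows from the Cauchy--Schwarz inequality, because $u(\xi)=(1+|\xi|)^{-2\alpha}$ satisfies $u*u\le Cu$.

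\head{Lemma A.5.} Let $0<\delta\le1$. For $x\in(\R^q)^N$, let $Y$ consist of $N$ independent power exponential vectors with stacked location $\mu_0+\delta x$ and scale matrices $\Sigma_{0i}+S_i(x)$. Suppose that the $\Sigma_{0i}$ and their inverses are bounded, and that the entries of the $S_i$ have sufficiently small norm in $\mathcal H_N$. Then $(\mathcal A\tau)(x)=E\tau(Y)$ defines an isomorphism from $L^2(\R^{Nq})$ onto $\mathcal H_N$, with
\[
\|\mathcal A\|\le C\delta^{-Nq/2},\qquad\|\mathcal A^{-1}\|\le C\delta^{-N\gamma}.
\]
Neither $C$ nor the required smallness depends on $\delta$.

\head{Proof:} Write the characteristic function of $El_q(0,\Sigma)$ as $\varphi(\xi^\top\Sigma\xi)$. As $g$ is completely monotone, the law is a scale mixture of normals. So $\varphi$ is positive on $[0,\infty)$ and analytic on $\mathrm{Re}\,z>0$, with $|\varphi(z)|\le\varphi(\mathrm{Re}\,z)$. Also $\varphi(|\xi|^2)$ is proportional to an isotropic stable density of index $2\lambda$. Such a density is asymptotic to a positive multiple of $|\xi|^{-q-2\lambda}$ (Blumenthal and Getoor 1960, Theorem 2.1). Hence $\varphi(|\xi|^2)\asymp(1+|\xi|)^{-\alpha}$.

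Let $\mathcal A_0$ be the operator for $S=0$. It multiplies the Fourier transform of $\tau(\mu_0+\delta\,\cdot)$ by $\prod_i\varphi(\xi_i^\top\Sigma_{0i}\xi_i/\delta^2)$. Each factor lies between $c\delta^\alpha(1+|\xi_i|)^{-\alpha}$ and $C(1+|\xi_i|)^{-\alpha}$. Since $\alpha-q/2=\gamma$, the lemma holds for $\mathcal A_0$.

For complex symmetric matrices $S_i$ in a fixed neighbourhood of zero, the ratio
\[
\prod_i\frac{\varphi\{\xi_i^\top(\Sigma_{0i}+S_i)\xi_i/\delta^2\}}{\varphi(\xi_i^\top\Sigma_{0i}\xi_i/\delta^2)}
\]
is analytic in $S$ and bounded uniformly in $\xi$ and $\delta$. By Cauchy's estimates it equals $1+\sum_{|k|\ge1}c_k(\xi)S^k$, a power series in the entries of $S$ with $|c_k(\xi)|\le C^{|k|}$. By Parseval's identity, $\mathcal A=(I+\mathcal B)\mathcal A_0$, where $\mathcal B=\sum_kS(x)^k\mathcal M_k$ and $\mathcal M_k$ is the Fourier multiplier $c_k$. On $\mathcal H_N$ we have $\|\mathcal M_k\|\le C^{|k|}$. So $\|\mathcal B\|\le1/2$ when $S$ is small in $\mathcal H_N$. \hfill$\square$

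\head{Lemma A.6.} Let $p\le q$ and $0<\delta\le1$. For $t\in\R^p$, let $Y$ be power exponential with location $\mu_0+\delta\{Ft+P(t)\}$ and scale $\Sigma_0+S(t)$. Suppose that the singular values of $F$ and $\Sigma_0$ are bounded above and away from zero, and that $P$ and $S$ are sufficiently small in $H^\beta(\R^p)$. Then $\tau\mapsto E_t\tau(Y)$ maps $L^2(\R^q)$ into $H^\beta(\R^p)$ with norm at most $C\delta^{-q/2}$. It has a linear right inverse of norm at most $C\delta^{-\gamma}$. Again the constants do not depend on $\delta$.

\head{Proof:} After a linear change of the response we may assume that $Ft=(t,0)$. We use two known results. First, since $\beta=\alpha-(q-p)/2$, restriction from $H^\alpha(\R^q)$ to $H^\beta(\R^p)$ is bounded and has a bounded linear right inverse $u\mapsto\widetilde u$ (Triebel 1983, Section 2.7.2). Second, for real $\alpha>q/2+1$, the orientation preserving $C^1$ diffeomorphisms $\Phi$ with $\Phi-\mathrm{id}\in H^\alpha$ form a topological group, and $(H,\Phi)\mapsto H\circ\Phi$ is continuous into $H^\alpha$ (Inci, Kappeler and Topalov 2013, Theorem 1.1 and Appendix B). By linearity in $H$, composition with $\Phi$ and with $\Phi^{-1}$ is then uniformly bounded on $H^\alpha$ for $\Phi$ near the identity.

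Take $\Phi=\mathrm{id}+\widetilde P$, which is a diffeomorphism because $\widetilde P$ is small in $C^1$. Apply Lemma A.5 with $N=1$ and scale perturbation $\widetilde S\circ\Phi^{-1}$. Then $E_t\tau(Y)=(\mathcal A\tau)(\Phi(t,0))$, which gives the first bound. A right inverse is $u\mapsto\mathcal A^{-1}(\widetilde u\circ\Phi^{-1})$. \hfill$\square$

\medskip
The last lemma passes from local to global unbiasedness.

\head{Lemma A.7.} Assume (C1) and (C2), and let $Y^0=(Y_1,\dots,Y_N)$. Suppose that a Banach algebra $\mathcal X$ of functions on $\Theta$ and a number $\delta_0>0$ have these properties:

(P1) $\sup|u|\le C\|u\|_{\mathcal X}$ and $\|u\|_{\mathcal X}\le C\|u\|_{(s)}$;

(P2) the function $\theta\mapsto E_\theta\tau(Y^0)$ has norm at most $C\|\tau\|_2$ in $\mathcal X$;

(P3) for $u\in\mathcal X$ and $a\in\Theta$ there is $\tau_a$, with $\|\tau_a\|_2\le C\|u\|_{\mathcal X}$, such that $E_\theta\tau_a(Y^0)=u(\theta)$ whenever $\theta\in\Theta$ and $|\theta-a|\le\delta_0$.

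\noindent Then there is $m_1$ such that every $u\in\mathcal X$ has an estimator, based on $N+m_1$ observations, that is unbiased on $\Theta$ and has second moment at most $C\|u\|_{\mathcal X}^2$.

\head{Proof:} Condition (C2) survives the removal of $N$ observations, with new constants. Apply Lemma A.3 to $Y_{N+1},\dots,Y_{N+m_1}$. The statistic $\tau_{\widetilde\theta}(Y^0)$ has mean $u-u_1$, where
\[
u_1(\theta)=\sum_a\pi_{a,\delta_0}(\theta)\{u(\theta)-E_\theta\tau_a(Y^0)\}.
\]
By (\ref{tail}) and (P1)--(P3), we can fix $m_1$ so that $\|u_1\|_{\mathcal X}\le\|u\|_{\mathcal X}/2$ for all $u$. Repeat the construction with $u_1$, and so on, using the same observations. For each $a$ the resulting functions $\tau_a$ are summable in $L^2$, with total norm at most $C\|u\|_{\mathcal X}$. The densities of $Y^0$ are uniformly bounded, so the sum is the required estimator. \hfill$\square$

\head{Proof of Theorem 3.3:} (a) Put $\kappa=\beta-s\in(0,p/2)$ and $h=Mn^{-p/(4\kappa)}$, with $M\ge1$. For $0\le j\le J$ let
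\[
\delta_j=2^jn^{-1/2},\qquad h_j=2^{jp/\kappa}h,\qquad\delta=\delta_J\asymp n^{-1/2+\rho},
\]
where $0<\rho<1/4-\kappa/(2p)$. Then $h_J=o(n^{-1/2})$. Let $\chi_0=\chi\{(\cdot-a)/\delta_0\}$, and let $\chi_j=\chi\{(\cdot-a)/\delta_j\}-\chi\{(\cdot-a)/\delta_{j-1}\}$ for $j\ge1$. Let $k$ be a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,s-1$, and put $k_h=h^{-p}k(\cdot/h)$.

For a function $u$ with $|D^lu(\theta)|\le C|\theta-a|^{s-l}$ for $0\le l\le s$, define
\[
u^*=\sum_{j\le J}k_{h_j}*(\chi_ju).
\]
Each $\chi_ju$ has bounded derivatives of order $s$, so smoothing changes it by $O(h_j^s)$. For $j\ge1$ the change vanishes on $|\theta-a|\le\delta_j/4$. Hence
\begin{equation}\label{approx}
|u^*(\theta)-u(\theta)|\le Ch^s(1+n^{1/2}|\theta-a|)^{sp/\kappa}\qquad(|\theta-a|\le\delta).
\end{equation}
The homogeneous $H^\beta$ seminorm of $u^*$ is at most $C\sum_jh_j^{-\kappa}\delta_j^{p/2}\le CM^{-\kappa}$. Rescaling multiplies this seminorm by $\delta^{\beta-p/2}=\delta^\gamma$, so
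\begin{equation}\label{norm}
\|u^*(a+\delta\,\cdot)\|_{H^\beta}\le C(\delta^s+M^{-\kappa}\delta^\gamma).
\end{equation}
The constants do not depend on $M$.

We smooth both the bias and the model. Write $\eta_i$ as its Taylor polynomial of degree $s-1$ at $a$ plus a remainder $u_i$. Let $\eta_i^*$ be the same polynomial plus $u_i^*$. For $|t|\le1$, $\eta_i^*(a+\delta t)$ has the form required in Lemma A.6, with $F=D\mu_i(a)$, which is admissible by (C3). To see this, multiply the polynomial terms of $P$ and $S$ by $\chi(t)$. By (\ref{norm}) the norms of $P$ and $S$ are then $O(\delta+\delta^{\gamma-1})=o(1)$.

So there are functions $\tau_i$ with
\[
\|\tau_i\|_2\le C(\delta^{s-\gamma}+M^{-\kappa}),\qquad
E_{\eta_i^*(\theta)}\tau_i=G_a^*(\theta)\quad(|\theta-a|\le\delta).
\]
The map $\eta\mapsto f_\eta$ is Lipschitz into $L^2(\R^q)$, because the densities and the information are bounded. Apply (\ref{approx}) to $u_i$ and to $G_a$. It follows that $|E_\theta\tau_i(Y_i)-G_a(\theta)|$ obeys the bound in (\ref{approx}) when $|\theta-a|\le\delta$. For other $\theta$ it is bounded.

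Let $R=(n-m)^{-1}\sum_{m<i\le n}\tau_i(Y_i)$. By Lemma A.3 and (\ref{tail}), $T_0-R$ has bias $O(h^s)=O(r_n)$. The conditional variance of $R$ is at most $C\{M^{-2\kappa}+o(1)\}/n$, and its conditional mean has second moment $O(n^{-s})$. Choose $\epsilon$ small in terms of $v$, and then $M$ so large that $E_\theta|R|^2\le\epsilon^2/n$. This proves (a).

(b) Now $s\ge\beta$, and no smoothing is needed. For $\delta$ below a small constant $\delta_0$, the model $\eta_i(a+\delta t)$, $|t|\le1$, has the form required in Lemma A.6. Indeed, after multiplication by $\chi(t)$, the functions $P$ and $S$ are $O(\delta)$ in $H^s$.

Let $\mathcal X$ be the space of restrictions to $\Theta$ of functions in $H^\beta(\R^p)$, with the quotient norm. It is a Banach algebra and satisfies (P1), since $p/2<\beta\le s$. Lemma A.6 with $\delta=\delta_0$ gives (P3) and, through a partition of unity, (P2). Both hold for each single $Y_i$, uniformly in $i$. So Lemma A.7 applies with $N=1$.

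Next take $\delta=n^{-1/4}$ and apply Lemma A.6 to $\chi(t)G_a(a+\delta t)$, whose $H^\beta$ norm is $O(\delta^s)$. This gives $\tau_i$ with $\|\tau_i\|_2\le C\delta^{s-\gamma}\to0$ and $E_\theta\tau_i(Y_i)=G_a(\theta)$ for $|\theta-a|\le\delta$. Define $R$ as in (a), so that $E_\theta|R|^2=o(1/n)$. The bias of $T_0-R$ is
\[
b(\theta)=\sum_a\pi_{a,\delta}(\theta)\{G_a(\theta)-E_\theta^aR\}.
\]
By (P1), (P2) and (\ref{tail}), $\|b\|_{\mathcal X}=O(1/n)$. Subtract the unbiased estimator of $b$ given by Lemma A.7, whose second moment is $O(n^{-2})$. The result is exactly unbiased and satisfies (\ref{mse}) with $v=1+O(\epsilon)+o(1)$. Letting $\epsilon\to0$ slowly enough proves (b). \hfill$\square$

\head{Proof of Theorem 3.4:} Let $\mu=(\mu_1,\dots,\mu_N)$ and $j=N(q+2)$. Let $\mathcal X$ consist of the functions $H\circ\mu$ on $\Theta$, with $H\in\mathcal H_N$ and the quotient norm. It is a Banach algebra.

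The map $\mu$ is an embedding. By local graph coordinates and a partition of unity, any $u$ with $\|u\|_{(j)}<\infty$ equals $H\circ\mu$ on $\Theta$, where $H$ has support in a fixed compact set and derivatives up to order $j$ bounded by $C\|u\|_{(j)}$. Since $j\ge N\alpha$, we get $\|u\|_{\mathcal X}\le C\|u\|_{(j)}$, and (P1) follows.

In the same way write $\Sigma_i=\widetilde\Sigma_i\circ\mu$. Let $C_2$ be a Lipschitz constant of $\mu$. The functions
\[
S_i(x)=\chi(x/C_2)\{\widetilde\Sigma_i(\mu(a)+\delta_0x)-\Sigma_i(a)\}
\]
are $O(\delta_0)$ in $\mathcal H_N$, so Lemma A.5 applies for a small constant $\delta_0$. For $\theta\in\Theta$ with $|\theta-a|\le\delta_0$,
\[
E_\theta\tau(Y^0)=(\mathcal A\tau)[\{\mu(\theta)-\mu(a)\}/\delta_0].
\]
This gives (P3) and, through a partition of unity, (P2).

The bias of $T_0$ is $b=\sum_a\pi_aG_a$. By Leibniz's rule, the Cauchy--Schwarz inequality and Lemmas A.3 and A.4, for $l\le j$,
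\[
|D^lb(\theta)|\le C\sum_{k\le l}m^{k/2}\big\{E_\theta|\widetilde\theta-\theta|^{2(s-l+k)}\big\}^{1/2}\le Cm^{-(s-l)/2}=O(1/n).
\]
So $\|b\|_{\mathcal X}=O(1/n)$, and we conclude by Lemma A.7 as in Theorem 3.3(b). \hfill$\square$

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barankin, E. W. (1949). Locally best unbiased estimates. \emph{Ann. Math. Statist.} 20, 477--501.

Blumenthal, R. M. and Getoor, R. K. (1960). Some theorems on stable processes. \emph{Trans. Amer. Math. Soc.} 95, 263--273.

Calmon, F., Du, E., Dwork, C., Finley, B. and Franguridi, G. (2025). Debiasing functions of private statistics in postprocessing. arXiv:2502.13314.

Cox, D. R. and Snell, E. J. (1968). A general definition of residuals. \emph{J. Roy. Statist. Soc. B} 30, 248--275.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.} 51; arXiv:2006.00278.

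Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.

Firth, D. (1993). Bias reduction of maximum likelihood estimates. \emph{Biometrika} 80, 27--38.

Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. \emph{Theory Probab. Appl.} 16, 643--660.

Inci, H., Kappeler, T. and Topalov, P. (2013). On the regularity of the composition of diffeomorphisms. \emph{Mem. Amer. Math. Soc.} 226, no.\ 1062.

Kolmogorov, A. N. (1950). Unbiased estimates. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 14, 303--326.

Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. \emph{Ann. Statist.} 50; arXiv:2011.03789.

Koltchinskii, V. and Zhilova, M. (2021). Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. \emph{Ann. Statist.} 49; arXiv:1912.08877.

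Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

Liu, R. C. and Brown, L. D. (1993). Nonexistence of informative unbiased estimators in singular problems. \emph{Ann. Statist.} 21, 1--13.

Melo, T. F. N., Ferrari, S. L. P. and Patriota, A. G. (2015). Improved estimation in a general multivariate elliptical model. arXiv preprint.

Patriota, A. G. and Lemonte, A. J. (2009). Bias correction in a multivariate normal regression model with general parameterization. \emph{Statist. Probab. Lett.} 79, 1655--1662.

Triebel, H. (1983). \emph{Theory of Function Spaces}. Birkh\"auser, Basel.

Zhou, F. and Li, P. (2019). A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. arXiv:1911.02010.
\par}

\end{document}
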